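# SkipLive Sampling: Exact Cascades of Polylogarithmic Depth in Almost Linear Time, after Quasi-Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Influence estimation under the independent cascade model relies on random cascades and reverse reachable sets. Existing samplers can skip blocked edges, but they still pay for live edges that lead to nodes already activated. A sample with $N$ nodes can therefore cost $N^2$. We show that live edges can be skipped as well, on every directed network and for arbitrary propagation probabilities, provided that the number of hops is small. For $n$ nodes, a polylogarithmic hop limit and any fixed $\eta>0$, our SkipLive method builds an index in quasi-polynomial time. It then draws any number of independent, exactly distributed cascades from any single source, each in expected time $\mathbb E[N^{1+\eta}]\cdot\mathrm{polylog}(n)$. For a constant hop limit, the index takes polynomial time and a sample takes expected time $\mathbb E[N]\cdot\mathrm{polylog}(n)$. Without a hop limit we prove a weaker bound: a batch of exact cascades costs $n^{1/2+\eta}$ expected time per activated node, plus a polynomial term that is independent of the batch size.

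**Index Terms**—Independent cascade, reverse reachable sets, exact sampling, output-sensitive algorithms

## 1 Introduction

Most influence estimation and maximization algorithms with accuracy guarantees are built on random samples. A sample is either a forward cascade [2] or a reverse reachable (RR) set [3]. The algorithms use only the nodes of a sample, yet the time to generate it is governed by its edges.

Zhu et al. [1] removed one part of this gap. Their SkipEdge technique jumps from one live edge to the next, so blocked edges cost nothing. SUBSIM [4] has the same effect. The other part of the gap comes from live edges whose heads are already active. A sample with $N$ nodes needs only $N-1$ live edges, but it may contain $\Theta(N^2)$.

Redundant live edges are much harder to skip than blocked ones. Whether an edge is blocked depends on its own coin, whereas whether it is redundant depends on the whole cascade. In an undirected network, dense regions are almost surely connected and can be contracted [12, 13]. A directed network can be dense and acyclic, with every edge indispensable in some cascade. Storing cascades in advance does not give an exact sampler either, since there can be exponentially many outcomes.

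We show that redundancy can nevertheless be predicted from a small part of the search tree, and that the predictions can be verified cheaply. We need no assumption on degrees, symmetry or probabilities. We do need few hops, which is the regime that motivates hop-based estimation [1, 17].

Our contributions are the following.

1. For a hop limit $h\le\mathrm{polylog}(n)$ and any fixed $\eta>0$, we give an exact single-source sampler with a quasi-polynomial index and expected time $\mathbb E[N^{1+\eta}]\cdot\mathrm{polylog}(n)$ (Theorem 1). For $h=n^{o(1)}$, the index takes time $2^{n^{o(1)}}$ and the overhead per node is $n^{o(1)}$.
2. For constant $h$, we obtain a polynomial index and a polylogarithmic overhead per node (Theorem 2).
3. With no hop limit, we generate exact cascades for seed sets given in advance, at an expected cost of $n^{1/2+\eta}$ per node plus a polynomial term (Theorem 3).

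The indexes are too large for practical use, and we report no experiments. Almost linear time without a hop limit remains open.

Section 2 fixes notation. Section 3 presents SkipLive and its analysis, and Section 4 treats unlimited hops. Section 5 discusses related work and Section 6 concludes. Proofs not given in the text are in Appendix A.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, where $n\ge4$. Each edge $(u,v)$ is *live* with probability $p_{u,v}$, independently of the others, and $\omega$ denotes the graph of live edges.

Given a source $s$, let $A_i$ be the set of nodes at distance exactly $i$ from $s$ in $\omega$, and let $R_i=A_0\cup\dots\cup A_i$. For $1\le h\le n$, the *$h$-hop cascade* is $R_h$. An $h$-hop RR set is such a cascade in the reversed graph, with a uniformly random source. The *parent* of $v\in A_{i+1}$ is the smallest $u\in R_i$ for which $(u,v)$ is live. The parents define the *search tree* on $R_i$.

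**Example 1.** Take nodes $s,x,a_1,\dots,a_k,c_1,\dots,c_k$. The edge $(s,x)$ has probability $1/2$, and each $(s,a_j)$ has probability $1/k$. All edges $(x,a_j)$ and $(a_j,c_l)$ have probability 1. A 3-hop cascade from $s$ has at most $2k+2$ nodes, but the search meets at least $k^2/2$ live edges in expectation. No edge $(a_j,c_l)$ can be deleted, since $a_j$ may be the only active $a$-node.

Arithmetic on reals, logarithms, uniform variates and pointer operations have unit cost. Given a preprocessed list of edges, SkipEdge [1] samples all their coins and returns the $k$ live edges in $O((k+1)\log n)$ time.

We use two classical inequalities.

**Lemma 1** (Harris [6]). *Two increasing functions of independent coins are nonnegatively correlated, and so are two decreasing functions. An increasing function and a decreasing function are nonpositively correlated.*

**Lemma 2** (Talagrand [7]). *Consider a family of nonempty edge sets, each of size at most $h$. Let $X$ be the largest number of pairwise disjoint members that are entirely live. For every integer $r\ge1$,*
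$$\Pr[X=0]\cdot\Pr[X\ge r]\le e^{-r/(4h)}.$$

Indeed, one coin changes $X$ by at most 1, and $X\ge r$ is certified by at most $hr$ coins. For such variables, [8, Theorem 7.7.1] states that $\Pr[X\le r-t\sqrt{hr}]\Pr[X\ge r]\le e^{-t^2/4}$. Take $t=\sqrt{r/h}$.

## 3 SkipLive Sampling

SkipLive is a breadth-first search in which each node $u$ uses a shortened edge list, selected by a small part of the current search tree. The edge $(u,v)$ is omitted if that part of the tree would almost surely reach $v$ through a node smaller than $u$. After each hop, a hierarchy of check lists verifies that no node was lost.

### 3.1 Witnesses and Cores

A *timed set* is a set $C$ of pairs $(x,t)$ with $x\in V$ and $t\in\{0,\dots,h-1\}$. A set of tree nodes is regarded as a timed set by pairing each node with its depth. A *target* is a triple $\theta=(i,z,v)$ with $0\le i<h$, $1\le z\le n+1$ and $v\in V$.

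A *witness* from $C$ to $\theta$ is a walk $x_0,\dots,x_\ell,v$ such that $(x_0,t)\in C$ for some $t\le i-\ell$, and $x_\ell<z$. It has at most $h$ edges. We say that $C$ *misses* $\theta$ if no witness is live, and we write
$$q(C;\theta)=\Pr[C\text{ misses }\theta].$$
This probability always refers to fresh coins, even when $C$ is random. It does not increase when $C$ or $z$ grows.

Round $i$ computes $A_{i+1}$. At its start, each node of the search tree on $R_i$ receives a *level* in $\{0,\dots,D-1\}$. There are two rules, and each comes with a number $g$ of *stages*. The parameter $K$ is defined in (1) below.

- **Rule A (general $h$).** Let $g=\lceil2/\eta\rceil$, and let $D$ be the least positive integer with $K^D\ge|R_i|$. Give each node a fresh, independent integer *mark* with $\Pr[\text{mark}\ge j]=K^{-j}$ for $j\ge0$. The level of a node is the largest mark in its subtree, capped at $D-1$.
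- **Rule B (constant $h$).** Let $g=h$ and $D=i+1$. A node of depth $t$ has level $i-t$.

Under both rules, let $b=\lceil D/g\rceil$. Levels do not increase down the tree.

A *core* is a maximal connected set of tree nodes of equal level. The cores form a rooted tree in which levels strictly decrease. The *chain* of a core consists of that core and its ancestor cores. The chain of a node is the chain of its core.

The parameters are
$$
\begin{gathered}
\beta=n^{-8},\qquad \gamma_g=\beta^h,\qquad \gamma_d=\frac14\Big(\frac{\gamma_{d+1}}{8h}\Big)^{h+1}\quad(1\le d<g),\\
r=\Big\lceil4h\ln\frac4{\beta\gamma_1^2}\Big\rceil,\qquad K=(2r)^g,\qquad L=\lceil8\ln n\rceil .
\end{gathered}\tag{1}
$$
Let $\kappa=hKL\lceil\log_2n\rceil$ under Rule A, and $\kappa=h$ under Rule B. Since $\ln(1/\gamma_d)\le6h\ln(1/\gamma_{d+1})$, we have
$$\ln(1/\gamma_1)=O\big((6h)^g\log n\big),\qquad r=O\big((6h)^{g+1}\log n\big).\tag{2}$$

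### 3.2 The Index

We draw $M$ independent live-edge graphs and let $\hat q(C;\theta)$ be the fraction in which $C$ misses $\theta$. The index is *accurate* if, for all $|C|\le\kappa$, all targets and all stages $d$,
$$\hat q\le\gamma_d/2\ \Rightarrow\ q\le\gamma_d,\qquad\qquad \hat q>\gamma_d/2\ \Rightarrow\ q\ge\gamma_d/4.\tag{3}$$
By Chernoff bounds, each implication fails with probability at most $e^{-M\gamma_1/12}$. Hence some $M=O((\kappa\log n+n+g)/\gamma_1)$ makes the index accurate with probability at least $1-2^{-n}$.

For round $i$, define
$$\mathrm{Sure}_d(P)=\{v:\ \hat q(P;i,n+1,v)\le\gamma_d/2\}.$$
The *edge list* of $u\in A_i$ is
$$\mathrm{Edge}(u)=\{(u,v)\in E:\ \hat q(P;i,u,v)>\gamma_1/2\text{ for every core }P\text{ on the chain of }u\}.\tag{4}$$
For $1\le d\le g$, a core $Q$ of level at least $(d-1)b$ has the *check list*
$$\mathrm{Check}_d(Q)=\mathrm{Sure}_d(Q)\setminus\bigcup_P\mathrm{Sure}_{d+1}(P),\tag{5}$$
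where $P$ ranges over the cores of level at least $db$ on the chain of $Q$. For $d=g$ there is no such core, because $gb\ge D$.

These lists depend only on $i$, $b$, the chain, and $u$ or $d$. A chain is a sequence of triples (node, depth, level). The index stores the lists for every sequence of at most $\kappa$ triples in a trie, together with their SkipEdge tables. It does not depend on the source. A lookup takes $O(\kappa)$ time, and the construction takes $n^{O(\kappa)}g^{O(1)}/\gamma_1$ time.

### 3.3 The Sampling Algorithm

In Algorithm 1, to *fall back* means to flip all coins not yet sampled, run an ordinary $h$-hop search from $s$, and return its result.

**Algorithm 1: SkipLive**

```
Input: a source s and the index
Output: an h-hop cascade R
1  A_0 ← {s}, R ← {s}
2  for i ← 0 to h−1 do
3      compute the levels and cores of the current tree
4      if some chain has more than κ nodes then fall back
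5      foreach u ∈ A_i in increasing order do
6          foreach live (u,v) found by SkipEdge on Edge(u) do
7              if v ∉ R then add v to R and A_{i+1}, with parent u
8      foreach stage d and core Q of level ≥ (d−1)b do
9          if Check_d(Q) is not contained in R then fall back
10 return R
```

**Example 2.** In Example 1, suppose that $a_1<\dots<a_k$ and that $x$ activates them all. Under Rule B, $\{(x,1)\}$ lies on the chain of every $a_j$ in round 2. For $j>1$, the walk $x,a_1,c_l$ is a witness to $(2,a_j,c_l)$ that is always live. So $\mathrm{Edge}(a_j)$ is empty.

**Lemma 3.** *The output of Algorithm 1 has exactly the distribution of $R_h$, whether or not the index is accurate.*

*Proof.* Each coin is sampled at most once, and each list is chosen before its coins are seen. We may thus regard the algorithm as reading coins from a graph $\omega$ drawn in advance. A fallback returns $R_h$. It remains to show that a round that starts with $R_i$ and passes its checks ends with $R_{i+1}$.

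Let $(u,v)$ be omitted from $\mathrm{Edge}(u)$. Since $\hat q$ is nonincreasing in $z$, we have $v\in\mathrm{Sure}_1(P)$ for some $P$ on the chain of $u$. Take the largest $d$ for which this chain has a core $Q$ of level at least $(d-1)b$ with $v\in\mathrm{Sure}_d(Q)$. By maximality, $v\in\mathrm{Check}_d(Q)$, so $v\in R$. Hence no omitted edge can activate a further node. ∎

### 3.4 Complexity Analysis of SkipLive

The lists are based on fresh coins, while the cores are taken from the cascade being generated. We must control this dependence in both directions. An omitted edge should rarely be needed, and few redundant edges should survive.

**Omitted edges are rarely needed.** For a timed set $C$, define the arrival time
$$a(y)=\min_{(x,t)\in C}\big(t+\mathrm{dist}_\omega(x,y)\big).$$
For a target $\theta=(i,z,v)$, let $C^\omega=\{(y,a(y)):a(y)\le i\}$. The next lemma compares a cascade with a fresh restart from all its nodes.

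**Lemma 4.** *For every $C$, $\theta$ and $\alpha\in(0,1)$,*
$$\Pr\big[C\text{ misses }\theta\text{ in }\omega\ \text{ and }\ q(C^\omega;\theta)\le\alpha^h\big]\le h\alpha,\tag{6}$$
$$\mathbb E\big[q(C^\omega;\theta)\big]\ge\big(q(C;\theta)/2h\big)^{h+1}.\tag{7}$$

By monotonicity, (6) covers all subsets of the cascade at once, with no union bound over them.

**Few redundant entries survive.** Fix $i$ and $v$. For a timed set $P$, let $z(P)$ be the largest $z$ with $q(P;i,z,v)\ge\gamma_1/4$. It exists because $q(P;i,1,v)=1$. We call $P$ *crowded* for $(i,v)$ if one of the following increasing events occurs.

- $F_0(P)$: there are $r$ edge-disjoint live witnesses from $P$ to $(i,z(P),v)$.
- $F_d(P)$, for $1\le d<g$: we have $q(P;i,n+1,v)\ge\gamma_{d+1}/4$, and there are timed sets $Q_1,\dots,Q_{2r}$ and disjoint sets $E_1,\dots,E_{2r}$ of live edges with two properties. First, $q(Q_k;i,n+1,v)\le\gamma_d$ for every $k$. Second, each $(y,t')\in Q_k$ is reached from some $(x,t)\in P$ by a walk in $E_k$ of length at most $t'-t$.

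**Lemma 5.** *A fixed timed set is crowded for $(i,v)$ with probability at most $g\beta$.*

There are too many possible cores for a union bound. However, once the upper levels of the tree are revealed, all that is learned about the other edges is negative information, which can only make crowding less likely.

Lemmas 6–8 refer to the true search tree of $\omega$ on $R_i$. A core $P$ of level $j$ is *overloaded* for $(i,v)$ if it is still crowded after deleting all tree edges that enter nodes of level at least $j$.

**Lemma 6.** *For fixed $i$ and $v$, the probability that some core is overloaded is at most $n^2g\beta$.*

Let $W=K^bL$ under Rule A, and $W=1$ under Rule B.

**Lemma 7.** *For fixed $i$, both of the following hold with probability at least $1-n(n+g)\beta$.*

*(a) Every chain has at most $\kappa$ nodes.*

*(b) For every stage $d$, the subtree of a core of level less than $db$ contains at most $W$ cores of level at least $(d-1)b$.*

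**Lemma 8.** *Suppose that the index is accurate, no core is overloaded for $(i,v)$, and the conclusions of Lemma 7 hold. Then the edge lists of round $i$ contain at most $r^D$ live edges into $v$. Moreover, $v$ lies on at most $(2r)^DW$ check lists of each stage.*

These lemmas give the main results. In both theorems, the network and its probabilities are arbitrary. The samples are always exact and independent, and the time bound holds with probability at least $1-2^{-n}$ over the construction of the index.

**Theorem 1.** *Let $0<\eta\le1$ and $1\le h\le n$. There is $\Lambda=(h\log_2 n)^{O(1/\eta^2)}$ such that, under Rule A, the index is built in time $2^\Lambda$, and Algorithm 1 samples the $h$-hop cascade of any source in expected time at most*
$$\Lambda\cdot\mathbb E\big[|R_h|^{1+\eta}\big]\ \le\ \Lambda n^\eta\cdot\mathbb E\big[|R_h|\big].$$

**Theorem 2.** *Let $h$ be a constant. Under Rule B, the index is built in polynomial time, with a degree depending on $h$. Algorithm 1 then samples the $h$-hop cascade of any source in expected time $O(\mathbb E[|R_h|]\log^{h+1}n)$.*

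For $h=n^{o(1)}$, letting $\eta$ tend to zero slowly in Theorem 1 gives $\Lambda n^\eta=n^{o(1)}$.

**Remark.** A seed set known at preprocessing time is handled by adding a new source, joined to the seeds with probability 1, and one more hop. Continuing from $A_h$ with SkipEdge gives an exact full cascade, at an extra expected cost of $O(\Pr[A_h\ne\emptyset]\,n^2\log n)$. So both theorems also apply to full cascades whenever $\Pr[A_h\neq\emptyset]\le n^{-2}$.

**Comparison with Previous Work.** Table 1 lists the costs for a sample with $N$ nodes. To our knowledge, no earlier sampler for general directed networks had a worst-case bound polynomially better than the number of live edges. Since our samples are exact, they can replace ordinary samples of the same hop limit without changing any accuracy guarantee.

TABLE 1: Exact samplers on general directed networks ($\eta>0$ fixed).

| Method | Hop limit | One-off cost | Expected time per sample |
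|---|---|---|---|
| SkipEdge [1], SUBSIM [4] | none | $\tilde O(n+\lvert E\rvert)$ | $\tilde O(\mathbb E[N+\text{live edges met}])$, up to $\tilde O(\mathbb E[N^2])$ |
| Theorem 2 | constant | polynomial | $\tilde O(\mathbb E[N])$ |
| Theorem 1 | polylogarithmic | quasi-polynomial | $\tilde O(\mathbb E[N^{1+\eta}])$ |
| Theorem 3 (batch) | none | polynomial | $O(n^{1/2+\eta}\,\mathbb E[N])$ |

### 3.5 Two Barriers

Two natural strengthenings would have strong consequences, even when all probabilities equal 1.

**A near-linear index.** Encode two Boolean $n\times n$ matrices as a graph with three layers. The 2-hop cascades of the first layer give their Boolean product. An index built in $n^{2+o(1)}$ time, with the sampling time of Theorem 2, would therefore multiply Boolean matrices in $n^{2+o(1)}$ time.

**Arbitrary seed sets at query time.** In a bipartite graph, the 1-hop cascade of a seed set is a Boolean matrix-vector product. Under the online matrix-vector conjecture, such queries cannot be answered in $n^{2-\Omega(1)}$ time after polynomial preprocessing [11].

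## 4 Sampling Without a Hop Limit

For deep cascades, we use a different method that shares work among many samples. Lotti and Romani [9] showed that for every $\eta>0$ there is an integer $k$ such that an $n\times n$ matrix and an $n\times n^k$ matrix can be multiplied with $O(n^{k+1+\eta/2})$ arithmetic operations. We combine this with periodic rebuilding, as in Reif and Tate [10], so that each node samples edges only to inactive nodes.

Let $\sigma(S)$ be the expected size of the full cascade of $S$.

**Theorem 3.** *For every $\eta>0$ there is a constant $c$ with the following property. Given any network and a list of nonempty seed sets $S_1,\dots,S_m$, one can generate independent, exactly distributed full cascades from these sets in expected time*
$$O\Big(n^c+n^{1/2+\eta}\sum_{a=1}^m\sigma(S_a)\Big).$$

## 5 Related Work

Kempe et al. [2] estimated influence by simulation, and Borgs et al. [3] introduced RR sets. Much later work reduces the number of samples. Examples are the conditional samplers of Nguyen et al. [20] and Zhu et al. [1], and the hop-limited bounds of Sadeh et al. [17]. Seddighin [18] and Zhang [19] solve influence maximization in time almost linear in the size of the graph. The cost of a single sample has mainly been reduced through subset sampling [1, 4, 5], which removes blocked edges.

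For undirected graphs, live edges can be removed by static sparsification [14] or by contraction [12, 13]. The reliability algorithm of Feng, Fu and Guo [12] illustrates the difference between the two settings. Its running time depends on $\sum_ep_e$, which they reduce to $\tilde O(n)$ for undirected graphs. Example 1 rules out static edge deletion for exact directed sampling.

The idea of replacing many disjoint witnesses by an almost sure event comes from robust sunflowers [15] and DNF sparsification [16]. Rule B follows that pattern, and its overhead is exponential in $h$. The ingredients added here are the restart bound (Lemma 4), the randomly marked cores (Lemma 6), which remove the exponential dependence, and the staged check lists, which make the sampler exact.

## 6 Conclusion

On every directed network, cascades with a polylogarithmic hop limit can be sampled exactly in expected time almost linear in their size, after quasi-polynomial preprocessing. Polynomial preprocessing suffices for a constant hop limit. We do not know whether it suffices for logarithmically many hops, or whether almost linear time is possible for cascades of arbitrary depth.

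## References

[1] Y. Zhu, J. Tang, X. Tang, S. Wang, and A. Lim. 2-hop+ sampling: Efficient and effective influence estimation. *IEEE Transactions on Knowledge and Data Engineering*.

[2] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proc. ACM KDD*, 2003.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *Proc. SODA*, 2014.

[4] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *Proc. ACM SIGMOD*, 2020.

[5] K. Bringmann and K. Panagiotou. Efficient sampling methods for discrete distributions. *Algorithmica*, 79, 2017.

[6] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56, 1960.

[7] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

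[8] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[9] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

[10] J. H. Reif and S. R. Tate. On dynamic algorithms for algebraic problems. *Journal of Algorithms*, 22, 1997.

[11] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proc. ACM STOC*, 2015.

[12] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[13] W. Feng, H. Guo, and Y. Zhang. An $\tilde O(n^2)$-time sampler for zero-field ferromagnetic Ising models. arXiv:2609.26197, 2026.

[14] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms*, 29, 2006.

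[15] B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing*, 43, 2014.

[16] P. Gopalan, R. Meka, and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity*, 22, 2013.

[17] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *Proc. ITCS*, 2020.

[18] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[19] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[20] H. T. Nguyen, T. P. Nguyen, N. Phan, and T. N. Dinh. Importance sketching of influence dynamics in billion-scale networks. In *Proc. IEEE ICDM*, 2017.

## Appendix A: Missing Proofs

**Proof of Lemma 4.** For $0\le t\le i$, let $U_t=\{y:a(y)<t\}$ and $C_t=\{(y,t):a(y)=t\}$. Let $\mathcal F_t$ record the states of all edges leaving $U_t$, as revealed by breadth-first search from $C$. It determines $U_t$ and $C_t$. Given $\mathcal F_t$, the other coins keep their original distribution.

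For a live-edge graph $\omega'$, let $H_t$ be the event that $\omega'$ contains a witness from $C_t$ to $\theta$ with no edge leaving a node of $U_t$. Let $q_t$ be the probability that $H_t$ fails for an independent $\omega'$.

If $H_t$ holds for $\omega$ itself, then $C$ does not miss $\theta$ in $\omega$. Hence $\Pr[C\text{ misses }\theta\mid\mathcal F_t]\le q_t$. Since $q_t$ is determined by $\mathcal F_t$,
$$\Pr[C\text{ misses }\theta\text{ and }q_t\le\alpha]\le\alpha.\tag{8}$$

Now fix $\omega$, and suppose that $x_0,\dots,x_\ell,v$ is a witness from $C^\omega$ in $\omega'$. Choose $x_c$ among $x_0,\dots,x_\ell$ with the least arrival time $t=a(x_c)$. Then $t+\ell-c\le a(x_0)+\ell\le i$, and none of $x_c,\dots,x_\ell$ lies in $U_t$. So the suffix from $x_c$ establishes $H_t$. By Lemma 1,
$$q(C^\omega;\theta)\ \ge\ \Pr_{\omega'}[\text{no }H_t\text{ holds}]\ \ge\ \prod_{t=0}^iq_t .$$
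There are at most $h$ factors. Thus $q(C^\omega;\theta)\le\alpha^h$ forces $q_t\le\alpha$ for some $t$, and summing (8) proves (6).

For (7), assume $q=q(C;\theta)>0$ and take $\alpha=q/(2h)$. By (6), $q(C^\omega;\theta)>\alpha^h$ with probability at least $q-h\alpha=q/2\ge\alpha$. ∎

**Proof of Lemma 5.** Lemma 2 and (1) give $\Pr[F_0(P)]\le(4/\gamma_1)e^{-r/(4h)}\le\beta$.

Now let $1\le d<g$ and $\theta=(i,n+1,v)$. We may assume $q(P;\theta)\ge\gamma_{d+1}/4$. Draw an independent graph $\omega'$, and let $B$ be the set of pairs $(y,t)$ that have a live witness to $\theta$ in $\omega'$. Then $q(Q;\theta)=\Pr_B[Q\cap B=\emptyset]$ for every timed set $Q$. Also, $B$ is closed under decreasing $t$.

Call a walk of length $\ell$ from $x$ to $y$ a *$B$-walk* if $(x,t)\in P$ and $(y,t+\ell)\in B$ for some $t$. Its length is less than $h$. Let $\psi(B)$ be the probability that no $B$-walk is live in $\omega$, which equals $\Pr_\omega[P^\omega\cap B=\emptyset]$. By (7) and (1),
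$$\mathbb E_B[\psi(B)]=\mathbb E_\omega[q(P^\omega;\theta)]\ge(\gamma_{d+1}/8h)^{h+1}=4\gamma_d .$$
Therefore $\Pr_B[\psi(B)\ge\gamma_d]\ge3\gamma_d$.

When $\psi(B)\ge\gamma_d$, no $B$-walk has length zero. For such $B$, let $X_B$ be the largest number of edge-disjoint $B$-walks that are live in $\omega$. Lemma 2 gives
$$\Pr_\omega[X_B\ge r]\le e^{-r/(4h)}/\gamma_d.\tag{9}$$

Fix $\omega\in F_d(P)$, with its sets $Q_k$ and $E_k$. Each $Q_k$ is disjoint from $B$ with probability at most $\gamma_d$. By Markov's inequality, at least $r$ of the $2r$ sets meet $B$, except with probability $2\gamma_d$. Each $Q_k$ that meets $B$ yields a $B$-walk inside $E_k$. So, for this $\omega$,
$$\Pr_B[\psi(B)\ge\gamma_d\text{ and }X_B\ge r]\ge3\gamma_d-2\gamma_d=\gamma_d .$$
Averaging over $\omega$ and using (9), we get $\Pr[F_d(P)]\le e^{-r/(4h)}/\gamma_d^2\le\beta$. A union bound over the $g$ events completes the proof. ∎

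**Proof of Lemma 6.** Under Rule B, every core is a single timed node, and there are at most $n^2$ of these. Lemma 5 and a union bound suffice.

Under Rule A, fix $0\le j<\lceil\log_2n\rceil$ and put $\pi=K^{-j}$. Let $T_j$ be the part of the search tree formed by the nodes whose subtrees contain a mark of at least $j$. A core of level $j$ is the subtree of $T_j$ rooted at one of its nodes. The edges deleted in the definition of overloading are exactly the edges of $T_j$.

Fix a nonempty value $\tau$ of $T_j$, with $\lambda$ leaves. The event $T_j=\tau$ requires that $\tau$ be part of the search tree, that all its leaves have marks of at least $j$, and that no node of $R_i$ outside $\tau$ have such a mark. These conditions are also sufficient. Hence, with $0^0=1$,
$$\Pr[T_j=\tau\mid\omega]=\mathbf 1[\tau\text{ is part of the search tree}]\cdot\pi^{\lambda}(1-\pi)^{|R_i|-|\tau|}.\tag{10}$$

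Condition on the edges of $\tau$ being live. Then $\tau$ is part of the search tree if and only if every non-root node $y$ of $\tau$, of depth $t$ and with parent $u$ in $\tau$, satisfies two conditions:

- $\mathrm{dist}_\omega(s,y)\ge t$;
- no node $u'<u$ with $\mathrm{dist}_\omega(s,u')\le t-1$ has a live edge to $y$.

Both conditions are decreasing in the remaining coins, and $|R_i|$ is increasing. So (10) is a decreasing function of the remaining coins.

Let $P$ be the subtree of $\tau$ at a given node. Let $F$ be the event that $P$ is crowded after deleting the edges of $\tau$. It is increasing, it depends only on the remaining coins, and $\Pr[F]\le g\beta$ by Lemma 5. Lemma 1 now gives
$$\Pr[T_j=\tau\text{ and }F]\le g\beta\cdot\Pr[T_j=\tau].$$
Sum over the at most $n$ choices of $P$, then over $\tau$, and then over $j$. ∎

**Proof of Lemma 7.** Under Rule B both claims always hold. Under Rule A, fix $\omega$, which fixes $D$ and $b$. Consider a pair $j<j'$, put $\mu=K^{j'-j}$, and call a node *marked* if its mark is at least $j$.

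If $j'<D$, fix a subtree. Given its marked nodes, each of them has a mark of at least $j'$ independently with probability $1/\mu$. So the probability that it has at least $\mu L$ marked nodes, but no mark of at least $j'$, is at most $(1-1/\mu)^{\mu L}\le\beta$.

If $j'\ge D$, the number of marked nodes in the whole tree is binomial with mean at most $\mu$. It reaches $\mu L$ with probability at most $(e/L)^{\mu L}\le e^{-L}\le\beta$.

Apply these bounds to the pairs $(j,j+1)$ for $j<D$ and $((d-1)b,db)$ for $d\le g$. Except with probability $n(n+g)\beta$, for each of these pairs, every subtree whose root has level less than $j'$ has fewer than $K^{j'-j}L$ marks of at least $j$.

Every leaf of a core of level $j$ has a mark of at least $j$. Thus each core has fewer than $KL$ leaves, and so at most $hKL$ nodes. A chain has at most $D\le\lceil\log_2n\rceil$ cores, which proves (a). Each core counted in (b) contains its own node with a mark of at least $(d-1)b$, which proves (b). ∎

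**Proof of Lemma 8.** *Edge lists.* Call $u\in A_i$ a *hit* if $(u,v)$ is live and belongs to $\mathrm{Edge}(u)$. If $P$ is on the chain of a hit $u$, then (3) and (4) give $q(P;i,u,v)\ge\gamma_1/4$. Hence $u\le z(P)$.

The *items* of a core $P$ are the hits in $P$ and the child cores of $P$ that have a hit in their subtrees. Suppose that $P$ has $r+1$ items, and choose one hit from each. At least $r$ of these hits are smaller than $z(P)$. For each such hit $u$, follow the tree from the last ancestor of $u$ in $P$ (possibly $u$ itself) down to $u$, and append $(u,v)$. This is a live witness from $P$ to $(i,z(P),v)$.

The tree edges of these witnesses enter disjoint subtrees of lower level than $P$. Their final edges have distinct tails of depth $i$, so they are distinct and are not edges of the tree on $R_i$. Thus $P$ is overloaded, a contradiction.

Every core therefore has at most $r$ items. By induction, a core of level $j$ has at most $r^{j+1}$ hits in its subtree. So there are at most $r^D$ hits.

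*Check lists.* Fix $d$. Call $Q$ a *checker* if $v\in\mathrm{Check}_d(Q)$, and call a core *high* if its level is at least $db$. High cores exist only when $d<g$. By (3) and (5), a checker $Q$ has $q(Q;i,n+1,v)\le\gamma_d$, while every high core $P$ on its chain has $q(P;i,n+1,v)\ge\gamma_{d+1}/4$.

Such a core $P$ has fewer than $2r$ children with a checker in their subtrees. Otherwise, choose one checker $Q_k$ from each of $2r$ such subtrees, and let $E_k$ be the tree edges entering the nodes of that subtree. These sets establish $F_d(P)$ and make $P$ overloaded.

Let $Y$ consist of the cores that lie on the chain of a checker and are either the root core or a child of a high core. They form a tree with at most $D$ generations, in which every core has fewer than $2r$ children. So $|Y|\le(2r)^D$. Every checker is either a high member of $Y$ or lies in the subtree of a member that is not high. Lemma 7(b) gives at most $(2r)^DW$ checkers. ∎

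**Proof of Theorems 1 and 2.** Exactness is Lemma 3, and independence follows from using fresh randomness in each call.

By (2), under Rule A the quantities $r$, $K$, $\kappa$ and $\ln(1/\gamma_1)$ are all $(h\log_2n)^{O(g^2)}$. Under Rule B, $\kappa$ is constant, $1/\gamma_1$ is polynomial and $r=O(\log n)$. The construction times follow from Section 3.2.

Assume that the index is accurate. Draw $\omega$ and all marks in advance, and consider three events defined on the true search trees.

- (G1) Whenever $\{(s,0)\}$ misses a target $\theta=(i,z,v)$ in $\omega$, we have $q(R_i;\theta)>\beta^h$.
- (G2) No core is overloaded, in any round and for any $v$.
- (G3) The conclusions of Lemma 7 hold in every round.

By (6) with $\alpha=\beta$, Lemma 6 and Lemma 7, all three hold except with probability $O(gn^4\beta)=O(gn^{-4})$. Any execution takes $O(gn^4)$ time, so the exceptional outcomes contribute $O(g^2)$ to the expectation.

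Assume (G1)–(G3). We show by induction on $i$ that the algorithm builds the true search tree and never falls back. Line 4 is passed by (G3).

Let $u$ be the true parent of $v\in A_{i+1}$. Then $\{(s,0)\}$ misses $(i,u,v)$. By (G1), every core $P\subseteq R_i$ has $q(P;i,u,v)>\beta^h\ge\gamma_1$. So $(u,v)\in\mathrm{Edge}(u)$ by (3), and $v$ receives its true parent.

If $v\in\mathrm{Check}_d(Q)$, then $q(R_i;i,n+1,v)\le q(Q;i,n+1,v)\le\gamma_d\le\beta^h$. By (G1), the source does not miss this target, so $v\in R_{i+1}$. Thus all checks pass, which completes the induction.

Put $N=|R_h|$. Every live edge found in round $i$ has its head in $R_{i+1}$, and every checked node lies in $R_{i+1}$. By Lemma 8, one round takes time
$$O\Big(N\big(g\kappa+r^D\log n+g(2r)^DW\big)\Big).\tag{11}$$

Under Rule B, $D\le h$ and $W=1$, so (11) is $O(N\log^{h+1}n)$.

Under Rule A, $K^D\le KN$. Hence $(2r)^D=K^{D/g}\le(KN)^{1/g}$ and $W\le KL(KN)^{1/g}$. Since $2/g\le\eta$, (11) is at most $(h\log_2n)^{O(g^2)}N^{1+\eta}$.

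Summing over the $h$ rounds and taking expectations proves both theorems. ∎

**Proof of Theorem 3.** Add isolated nodes so that $n$ is a power of two. Define two matrices:

- $H_{u,v}=1$ if $p_{u,v}>1/2$, and $H_{u,v}=0$ otherwise;
- $Z_{u,v}=-\ln(1-p_{u,v})$ if $p_{u,v}\le1/2$, and $Z_{u,v}=0$ otherwise.

Then $H_{u,v}+Z_{u,v}\le2p_{u,v}$. For one cascade, let $U$ be the current set of inactive nodes. A *query* asks for $\sum_{v\in I\cap U}H_{u,v}$ or $\sum_{v\in I\cap U}Z_{u,v}$, where $I$ is a dyadic interval of $V$.

*Expanding a node.* To expand an active node $u$, list all $v\in U$ with $H_{u,v}=1$ by descending the dyadic tree, and flip their coins. Next draw a Poisson number of points with mean $\sum_{v\in U}Z_{u,v}$. Place each point on a node $v\in U$ with probability proportional to $Z_{u,v}$, again by a descent. A node with $p_{u,v}\le1/2$ then receives a point with probability exactly $p_{u,v}$, independently of the others. Finally, activate all successful nodes.

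This is an exact simulation. The expected number of descents is at most twice the expected number of newly activated nodes. So a cascade from $S$ makes $O(\sigma(S)\log n)$ queries in expectation.

*Answering queries.* For each interval $I$, keep the answers for all $u$ as of its last rebuild, together with a buffer of the nodes of $I$ activated since then. The initial answers are computed once and shared by all cascades. Each cascade stores only the intervals it has changed, in a balanced search tree.

When a buffer reaches $\lceil\sqrt n\rceil$ nodes, rebuild its interval by multiplying $H$ and $Z$ by the indicator vector of $I\cap U$. A query then takes $O(\sqrt n)$ time, by subtracting the buffered terms. A cascade with $N$ nodes requests $O(N\log n/\sqrt n)$ rebuilds.

*Batching the rebuilds.* Run the cascades in phases. In each phase, every unfinished cascade advances until it ends or requests a rebuild. Serve the requests in groups of $n^k$ by the algorithm of [9], padding the last group.

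This costs $O(n^{1+\eta/2})$ per request, plus $O(n^{k+1+\eta/2})$ per phase for padding. There are $O(\sqrt n\log n)$ phases, so padding and initialization cost $O(n^c)$ for a constant $c$. The remaining expected cost is $O(n^{1/2+\eta}\sigma(S_a))$ for the $a$-th cascade. ∎
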